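# A Dimension-Free Speed Limit for Solution Paths of Convex-Penalized Least Squares on Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound how fast the solution of penalized least squares moves, as seen on test data, when the regularization parameter changes. The penalty may be any closed convex function whose minimizers form an affine subspace of dimension less than the sample size. This includes the group lasso and every other norm. For i.i.d. centered, non-degenerate Gaussian data, the expected angle between the test residuals at $\lambda$ and $\lambda'$ is at most $\arcsin(|\lambda-\lambda'|/(\lambda+\lambda'))$. The bound is sharp and does not depend on the penalty, dimension, sample size, covariance, or signal. It follows from an exact identity between test angles and training angles. In the same setting, we bound the mean squared speed of the path by $8/7$ and obtain dimension-free guarantees for grid-search. A version of the speed limit holds for all data with a positive $C^1$ density, with a factor measuring the departure from Gaussianity.

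## 1. Introduction

Penalized least squares is usually tuned by solving the problem on a geometric grid of regularization parameters and keeping the model that predicts best. This works only if test predictions change little between neighbouring grid points. With that motivation, Mishkin and Pilanci (2022) study the group lasso path and show it is continuous when the solution is unique.

Continuity does not say how fine the grid must be. The difficulty is that convexity controls only the fit to the training data. With more features than samples, the solution can move quickly along directions that the training data do not see but a test point does. The usual remedies are strong convexity and restricted eigenvalue conditions, and the resulting constants depend on the problem.

This paper shows that Gaussian data make such conditions unnecessary. We allow any closed convex penalty whose minimizers form an affine subspace of dimension less than the sample size $n$. Our main result is that, for centered, non-degenerate Gaussian data, the test residual turns on average by at most half a radian per unit of $\log\lambda$ (Theorem 7). The constant is optimal. The reason is an identity: the expected angle between the *test* residuals of two estimators fitted on $n$ samples equals the expected angle between their *training* residuals on $n+1$ samples.

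We then control the whole path at once. In the same setting, its mean squared speed is at most $8/7$ (Theorem 8). As a consequence, $K$ grid points on a logarithmic range of length $T$ attain the best ratio of noise variance to test error in that range, up to an expected loss of $T/(4K)$ plus a term that vanishes with $n$ (Theorem 10). Finally, we extend the bound on the mean speed, with a larger constant, to data with a positive $C^1$ density (Theorem 11). All results concern the squared loss.

### 1.1. Related Work

**Uniqueness and Continuity:** Mishkin and Pilanci (2022, 2023) treat the group lasso and its cone-constrained version. Generic uniqueness is known for polyhedral penalties (Tibshirani, 2013; Ali and Tibshirani, 2019; Schneider and Tardivel, 2022) and is closely related to a theorem of Ewald et al. (1970) on segments in the boundary of a convex body. We use uniqueness only as a tool. Li and Singer (2018) bound the smoothed complexity of the lasso path polynomially in the problem size. Mairal and Yu (2012) and Ndiaye et al. (2019) design grids that approximate the training objective; the latter also control validation error under strong convexity.

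**Test Error Along the Path:** Results that are uniform in $\lambda$ exist for the lasso (Miolane and Montanari, 2021; Celentano et al., 2023) and ridge regression (Patil et al., 2021). These works also characterize or estimate the risk curve, which we do not. Their guarantees depend on the aspect ratio, the covariance or signal class, and the range of $\lambda$. Our concentration step uses the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2018) and a concavity argument in the spirit of Chatterjee (2014) and Han (2023).

**Training and Test Residuals:** Bellec (2023, 2026) relates training and test quantities for general convex penalties. Closest to our identity is the work of Bellec et al. (2024), who estimate inner products of test residuals from rescaled training residuals. Their result is approximate and assumes strong convexity and a bounded aspect ratio. Our Lemma 4 is a form of the leaving-out-one lemma of Craven and Wahba (1979), and Gibbs et al. (2025) use a similar sign property for quantile regression.

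## 2. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|u\|_\Sigma^2=u^\top\Sigma u$. For non-zero vectors, $\bar u=u/\|u\|$ and $\angle(u,u')\in[0,\pi]$ is their angle. The mean norm of a standard Gaussian vector in $\mathbb R^n$ is $\mu_n=\sqrt2\,\Gamma(\frac{n+1}2)/\Gamma(\frac n2)$. It satisfies $\mu_n\mu_{n+1}=n$ and $\mu_n^2\ge n/2$. The letters $c,C$ denote positive universal constants. Finally,
$$\beta(\lambda,\lambda'):=\arcsin\frac{|\lambda-\lambda'|}{\lambda+\lambda'}\le\frac12\Big|\log\frac{\lambda}{\lambda'}\Big|.$$

## 3. Penalized Least Squares

Given $X\in\mathbb R^{n\times d}$, $y\in\mathbb R^n$ and $\lambda>0$, we consider
$$\min_w\ \frac12\|Xw-y\|^2+\lambda R(w).\tag{1}$$
The following assumption is in force throughout.

**Assumption 1** *The penalty $R:\mathbb R^d\to(-\infty,\infty]$ is closed, proper, convex, and does not depend on the data. Its minimizers form a non-empty affine subspace of dimension less than $n$.*

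Examples include all norms, the elastic net, the cone-constrained group lasso, and $\|Dw\|_1$ when $D$ has nullity less than $n$. A vector $w$ with residual $r=y-Xw$ solves Eq. (1) if and only if
$$X^\top r\in\lambda\,\partial R(w).\tag{2}$$
We need three consequences of this condition, which are proved in Appendix A. The first says that the path is well defined.

**Lemma 2** *For Lebesgue-almost every $(X,y)$, Eq. (1) has a unique solution $w(\lambda)$ for all $\lambda>0$. This solution is continuous in $\lambda$ and its residual $r(\lambda)$ is never zero.*

The second says that the training residual turns slowly.

**Lemma 3** *Non-zero optimal residuals satisfy $\angle(r(\lambda),r(\lambda'))\le\beta(\lambda,\lambda')$.*

Lemma 3 says nothing about directions in $\mathrm{Null}(X)$. For instance, take $X=(1,0)$, $y=1$ and $R(w)=w_1^2/2+(w_2-Mw_1)^2$. Then $w(\lambda)=(1,M)/(1+\lambda)$, which moves arbitrarily fast as $M$ grows. The third consequence connects training residuals to unseen points.

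**Lemma 4** *Suppose Eq. (1) has a unique solution $w$. Add a sample $(\tilde x,\tilde y)$, keep $\lambda$ fixed, and let $w^+$ solve the enlarged problem. Then $\tilde y-\tilde x^\top w$ and $\tilde y-\tilde x^\top w^+$ have the same sign.*

## 4. The Speed of the Solution Path

From now on the samples are i.i.d., and $(\tilde x,\tilde y)$ is an independent test sample with the same law. Proofs for this section are in Appendix B. We measure the distance between two models by
$$\alpha(w,w'):=\pi\,\mathbb P_{\tilde x,\tilde y}\big((\tilde y-\tilde x^\top w)(\tilde y-\tilde x^\top w')<0\big).$$

**Assumption 5 (Gaussian Data)** *The samples are centered Gaussian vectors in $\mathbb R^{d+1}$ with non-singular covariance. Equivalently, $\tilde x\sim N(0,\Sigma)$ with $\Sigma\succ0$, and $\tilde y=\tilde x^\top w_0+\varepsilon$ with independent $\varepsilon\sim N(0,\sigma^2)$, $\sigma>0$.*

Under this assumption, put
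$$v(w):=\big(\Sigma^{1/2}(w_0-w),\ \sigma\big)\in\mathbb R^{d+1}.$$
The test residual is the inner product of $v(w)$ with the standard Gaussian vector $(\Sigma^{-1/2}\tilde x,\varepsilon/\sigma)$. By Sheppard's formula, a uniformly random hyperplane through the origin separates $u$ and $u'$ with probability $\angle(u,u')/\pi$. Hence $\alpha(w,w')=\angle(v(w),v(w'))$. In particular, $\alpha$ is a metric and $\cos\alpha$ is the correlation of the two test residuals.

The test error is $L(w)=\|v(w)\|^2=\sigma^2+\|w-w_0\|_\Sigma^2$. We call
$$\phi(w):=\sigma^2/L(w)=\cos^2\alpha(w,w_0)$$
the *efficiency* of $w$. It is 1-Lipschitz with respect to $\alpha$.

The length of a training residual can badly underestimate the test error. Angles between training residuals have no such bias.

**Proposition 6** *Suppose Assumption 5 holds. Let $w,w'$ solve Eq. (1) on the same $n$ samples with $(\lambda,R)$ and $(\lambda',R')$, where both penalties satisfy Assumption 1. Let $r_+,r_+'$ be the training residuals of the same two problems on $n+1$ samples. Then*
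$$\mathbb E\,\alpha(w,w')=\mathbb E\,\angle(r_+,r'_+).$$

Together with Lemma 3, this gives our main result.

**Theorem 7** *Suppose Assumptions 1 and 5 hold, and write $w=w(\lambda)$, $w'=w(\lambda')$. Then*
$$\mathbb E\,\alpha(w,w')\le\arcsin\frac{|\lambda-\lambda'|}{\lambda+\lambda'},\tag{3}$$
$$\mathbb E\,|\phi(w)-\phi(w')|\le\frac{|\lambda-\lambda'|}{\lambda+\lambda'},\qquad \mathbb E\,\frac{\sigma\|w-w'\|_\Sigma}{\sqrt{L(w)L(w')}}\le\frac{|\lambda-\lambda'|}{\lambda+\lambda'}.\tag{4}$$
*The expected $\alpha$-length of the path between $\lambda$ and $\lambda'$ is at most $\frac12|\log(\lambda/\lambda')|$. For every pair $\lambda,\lambda'$, a one-dimensional lasso attains all three bounds in Eqs. (3) and (4) as $n\to\infty$.*

The theorem holds for every ratio $d/n$ and for arbitrarily small $\lambda$, including at the interpolation threshold.

### 4.1. Uniform Continuity and Grid-Search

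A bound on the mean speed still allows short bursts of motion at random locations, and a grid could miss a good model inside a burst. We control such bursts with a second moment. Let $\gamma(\tau)=\bar v(w(e^\tau))$, so that $\|\gamma'(\tau)\|$ is the $\alpha$-speed of the path in $\tau=\log\lambda$.

**Theorem 8** *Suppose Assumptions 1 and 5 hold. Then $\gamma$ is almost surely locally absolutely continuous, and every interval $\mathcal I$ of length $T$ satisfies*
$$\mathbb E\int_{\mathcal I}\|\gamma'(\tau)\|^2\,d\tau\le\frac87\,T.$$

Gaussian measure and Lebesgue measure have the same null sets. Thus, for almost every data set, $w(\lambda)$ has a locally square-integrable derivative and is locally $\frac12$-Hölder. The example in Theorem 7 shows that $8/7$ cannot be replaced by a constant below $1/4$.

At a fixed $\lambda$, the solution also concentrates at a dimension-free rate.

**Proposition 9** *Suppose Assumptions 1 and 5 hold, and let $\psi$ be 1-Lipschitz with respect to $\alpha$. For all $\lambda,\delta>0$,*
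$$\mathbb P\big(|\psi(w(\lambda))-\mathbb E\psi(w(\lambda))|>\delta\big)\le Ce^{-cn\delta^4}.$$

Combining the last three results shows that the entire efficiency curve is close to a deterministic $\frac12$-Lipschitz function of $\log\lambda$.

**Theorem 10** *Suppose Assumptions 1 and 5 hold. Write $\phi_\tau=\phi(w(e^\tau))$, let $\mathcal I$ be an interval of length $T$, and set $\epsilon_n=C\big(\log(n(T+2))/n\big)^{1/4}$. Then*
$$\mathbb E\sup_{\tau\in\mathcal I}|\phi_\tau-\mathbb E\phi_\tau|\le\epsilon_n.$$
*If $\tau_1,\dots,\tau_K$ are the midpoints of a partition of $\mathcal I$ into $K$ equal cells, then*
$$\mathbb E\Big[\sup_{\tau\in\mathcal I}\phi_\tau-\max_k\phi_{\tau_k}\Big]\le\min\Big\{\frac T{\sqrt K},\ \frac T{4K}+\epsilon_n\Big\}.$$

The supremum is inside the expectation, so the grid competes with the best $\lambda$ for the realized data. The guarantee is additive in $\sigma^2/L$. It is therefore most informative when the best test error is within a moderate factor of the noise variance.

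### 4.2. Beyond Gaussian Data

Proposition 6 uses the invariance of Gaussian data under rotations of the samples. Approximate invariance is enough for a speed limit. Suppose each sample has a positive $C^1$ density $f$ on $\mathbb R^{d+1}$. Let $Z$ have $N=n+1$ independent samples $Z_i$ as rows, let $S$ have rows $\nabla\log f(Z_i)$, and define
$$\Delta:=\frac1N\,\mathbb E\,\|SZ^\top-ZS^\top\|_{\rm op}.$$
This quantity is unchanged by invertible linear maps of the samples and is zero under Assumption 5.

**Theorem 11** *Suppose Assumption 1 holds and the samples are i.i.d. with a positive $C^1$ density. Then*
$$\mathbb E\,\alpha(w(\lambda),w(\lambda'))\le\frac\pi2(1+\Delta)\,\beta(\lambda,\lambda'),$$
*and the linear order in $\Delta$ cannot be improved. If $Z=Z^0+\kappa\,\Xi$, where $Z^0$ has i.i.d. rows from any distribution, $\kappa>0$, and $\Xi$ is an independent standard Gaussian matrix, then*
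$$\Delta\le\frac{4\,\mathbb E\|Z^0\|_{\rm op}}{\kappa\sqrt N}\le\frac4\kappa\big(\mathbb E\|Z^0_1\|^2\big)^{1/2}.$$

As an example, a gated ReLU network with $m$ fixed gates $h_j$ is a group lasso in the features $m^{-1/2}(\mathbb 1[h_j^\top x\ge0]\,x)_{j\le m}$ (Mishkin et al., 2022). This feature vector has norm at most $\|x\|$. Suppose independent $N(0,\kappa^2)$ noise is added to each feature and to the target, at both training and test time. Theorem 11 then gives a speed limit that does not depend on $m$ or $n$, for every data distribution with a finite second moment.

## 5. Conclusion

On Gaussian data, all convex penalties satisfying Assumption 1 obey the same sharp speed limit. Consequently, the number of grid points needed to approach the best efficiency depends only on the logarithmic range of $\lambda$ and the desired accuracy. Smooth non-Gaussian data obey a similar limit on the mean speed.

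Several questions remain open. We do not know the best constant in Theorem 8, or whether that theorem extends to the setting of Theorem 11. Our arguments also do not cover losses other than the squared loss, or features without a density, such as noise-free ReLU features.

## Appendix A. Penalized Least Squares: Proofs

We use the following standard fact (Rockafellar and Wets, 1998, 7.32 and 7.33).

**(E)** If closed, proper, convex functions epi-converge to a proper function with a unique minimizer, then their minimizers converge to that minimizer.

All three lemmas rest on one inequality. Let $w^\circ$ solve Eq. (1) at $\lambda^\circ$ with residual $r^\circ$. Add a sample $(\tilde x,\tilde y)$ and put $e=\tilde y-\tilde x^\top w^\circ$. Let $w$ solve the enlarged problem at $\lambda=(1+\delta)\lambda^\circ$, with residual $(r,\rho)\in\mathbb R^n\times\mathbb R$. Eq. (2) and monotonicity of $\partial R$ give
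$$\langle X^\top r+\rho\tilde x-(1+\delta)X^\top r^\circ,\ w-w^\circ\rangle\ge0.$$
Since $X(w-w^\circ)=r^\circ-r$ and $\tilde x^\top(w-w^\circ)=e-\rho$, this reads
$$\|r-r^\circ\|^2-\delta\langle r^\circ,r-r^\circ\rangle\le\rho(e-\rho).\tag{5}$$
Taking $(\tilde x,\tilde y)=0$ compares two values of $\lambda$ on the same data, and the right side is then zero. In that case $\|r-r^\circ\|\le|\delta|\|r^\circ\|$, so the optimal residual is unique and locally Lipschitz in $\lambda$.

**Proof of Lemma 2** Let $\mathcal M=\arg\min R$ and let $\mathcal L$ be its direction space. Since $\dim\mathcal L<n$, almost every $(X,y)$ has $X$ injective on $\mathcal L$ and $y\notin X\mathcal M$. Every non-empty sublevel set of $R$ has recession cone $\mathcal L$. Hence the objective has bounded sublevel sets and a solution exists. A zero residual would give $w\in\mathcal M$ by Eq. (2), contradicting $y\notin X\mathcal M$. The same statements hold with $n+1$ samples.

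The exceptional sets below are projections of Borel sets, so they are Lebesgue measurable. Suppose that, for a set of $(X,y)$ of positive measure, there are distinct solutions $w_1,w_2$ at some $\lambda^\circ$. For each such data set, a non-empty open set of new samples has residuals $e_1>0>e_2$ at $w_1,w_2$. Applying Eq. (5) to both solutions gives
$$\rho e_j\ge-\delta^2\|r^\circ\|^2/4,\qquad j=1,2.$$
Thus $\rho(\lambda)=O((\lambda-\lambda^\circ)^2)$. By Fubini's theorem, the last residual has a double zero for a positive-measure set of data with $n+1$ samples.

We show this is impossible. Draw all data entries as independent standard Gaussians, and let $r_+(\lambda)\in\mathbb R^{n+1}$ be the residual path. Rotating the samples preserves their law and rotates $r_+$. So the last residual has the same law, as a function of $\lambda$, as $\bar u^\top r_+$, where $u$ is an independent standard Gaussian vector.

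On the open set where $r_{+,j}\ne0$, write $u^\top r_+=r_{+,j}(u_j-h_j)$. The function $h_j$ is locally Lipschitz and independent of $u_j$. A double zero in this set makes $u_j$ a value of $h_j$ at a point where $h_j'=0$. Such values form a Lebesgue-null set, so this event has probability zero. These $n+1$ open sets cover $(0,\infty)$, which gives the contradiction.

Continuity follows from uniqueness and (E). ■

**Proof of Lemma 3** With zero right side, Eq. (5) expands to
$$\|r\|^2+(1+\delta)\|r^\circ\|^2\le(2+\delta)\langle r,r^\circ\rangle.$$
The left side is at least $2\sqrt{1+\delta}\,\|r\|\|r^\circ\|$. Therefore
$$\cos\angle(r,r^\circ)\ge\frac{2\sqrt{\lambda\lambda^\circ}}{\lambda+\lambda^\circ}=\cos\beta(\lambda,\lambda^\circ).\qquad■$$

**Proof of Lemma 4** Eq. (5) with $\delta=0$ gives $\rho e\ge\rho^2$. If $\rho\neq0$, then $e$ has the sign of $\rho$. If $\rho=0$, then $w^+$ satisfies Eq. (2) for the original data, so $w^+=w$ and $e=0$. ■

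## Appendix B. The Speed of the Solution Path: Proofs

**Proof of Proposition 6** Use sample $n+1$ as the test point. Lemmas 2 and 4 give
$$\mathbb E\,\alpha(w,w')=\pi\,\mathbb P\big(r_{+,n+1}\,r'_{+,n+1}<0\big).\tag{6}$$
This step holds whenever the samples are i.i.d. with a density.

Now multiply the enlarged data on the left by an independent, uniformly random orthogonal matrix $U$. The Gaussian law and both objectives are unchanged, while the residuals become $Ur_+$ and $Ur_+'$. Their last coordinates are $\xi^\top r_+$ and $\xi^\top r'_+$, with $\xi$ uniform on the sphere. Given the data, these have opposite signs with probability $\angle(r_+,r_+')/\pi$. ■

**Proof of Theorem 7** Eq. (3) follows from Proposition 6 and Lemma 3. To bound the length, sum Eq. (3) over dyadic partitions and use continuity of the path and monotone convergence.

Write $\alpha=\alpha(w,w')$. The inequality $|\cos^2a-\cos^2b|\le|\sin(a-b)|$ and the triangle inequality give
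$$|\phi(w)-\phi(w')|\le\sin\min\{\alpha,\pi/2\}.$$
The line through $v(w)$ and $v(w')$ is at distance at least $\sigma$ from the origin. Computing the area of the triangle with vertices $0,v(w),v(w')$ in two ways gives
$$\sigma\|w-w'\|_\Sigma\le\sqrt{L(w)L(w')}\,\sin\alpha.$$
The function $\sin\min\{\cdot,\pi/2\}$ is concave and non-decreasing, and it dominates $\sin$ on $[0,\pi]$. Jensen's inequality now proves Eq. (4).

For sharpness, take $d=1$, $\Sigma=1$, $\sigma=\sqrt{\lambda\lambda'}$, $w_0>\max\{\lambda,\lambda'\}$ and $R(w)=n|w|$. Soft-thresholding and the law of large numbers give $v(w)\to(\lambda,\sigma)$ and $v(w')\to(\lambda',\sigma)$. At these limits, $\sin\alpha$ and both quantities in Eq. (4) equal $|\lambda-\lambda'|/(\lambda+\lambda')$. Bounded convergence completes the proof. ■

### B.1. Uniform Continuity and Grid-Search: Proofs

Let $G_n$ be the standard Gaussian matrix with rows $(\Sigma^{-1/2}x_i,\varepsilon_i/\sigma)$. Define $\Psi_\infty(v(w))=R(w)$, and set $\Psi_\infty=\infty$ off the hyperplane $\{v_{d+1}=\sigma\}$. Then Eq. (1) is the case $\Psi=\Psi_\infty$ of
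$$\min_{v\in\mathbb R^{d+1}}\ \frac12\|G_nv\|^2+\lambda\Psi(v).\tag{7}$$
Call $\Psi$ *regular* if it is finite, $C^\infty$, strongly convex, and $\nabla\Psi(0)\ne0$.

**Lemma 12** *There are regular penalties $\Psi_k$ whose solutions to Eq. (7) almost surely converge to $v(w(\lambda))$ for all $\lambda>0$.*

**Proof** The Moreau envelopes of $\Psi_\infty$ with parameters $1/k$ increase to $\Psi_\infty$, so they epi-converge to it. Mollify the $k$-th envelope with error at most $1/k$ on the ball of radius $k$, and add $\|v\|^2/k$. The resulting $\Psi_k$ are smooth and strongly convex, and they still epi-converge to $\Psi_\infty$.

We have $\Psi_k(0)\to\infty$, while $\Psi_k$ stays bounded at any fixed point of $\operatorname{dom}\Psi_\infty$. So $\nabla\Psi_k(0)\neq0$ for large $k$. The objectives in Eq. (7) also epi-converge, and the claim follows from Lemma 2 and (E). ■

Fix a regular $\Psi$ and absorb $\lambda$ into it. For $W\succeq0$, let $v$ minimize $\frac12v^\top Wv+\Psi(v)$. This minimizer is non-zero and depends smoothly on $W$. If $Wv=0$, then $v$ is the fixed non-zero minimizer of $\Psi$. Hence $Wv\ne0$ almost surely when $W=W_n:=G_n^\top G_n$.

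Whenever $Wv\neq0$, define the following functions of $W$:
$$A=(W+\nabla^2\Psi(v))^{-1},\qquad P=I-\bar v\bar v^\top,\qquad s=(\bar v^\top W\bar v)^{1/2},\qquad q=W\bar v/s,$$
$$z=Aq,\qquad t=q^\top Aq,\qquad a=\operatorname{tr}(PA)>0.$$
Since $qq^\top\preceq W\preceq A^{-1}$, we have $0\le t\le1$.

Differentiating $Wv+e^\tau\nabla\Psi(v)=0$ at $\tau=0$ gives $\partial_\tau v=AWv=s\|v\|z$. Thus
$$\partial_\tau\bar v=sPz.\tag{8}$$

A new row $g\perp v$ has zero residual, so adding it leaves $v$, $P$, $s$ and $q$ unchanged. The next lemma compares this operation with drawing $n+1$ samples. Its proof is a one-dimensional Kac–Rice argument.

**Lemma 13** *Given $W_n$, let $g\sim N(0,P)$ and $Q=1+g^\top Ag$. Given $G_{n+1}$, let $u$ be a uniformly random unit vector in $\mathbb R^{n+1}$ orthogonal to its optimal residual. Every Borel function $\Phi\ge0$ satisfies*
$$\mathbb E\big[sQ\,\Phi(W_n+gg^\top,g)\big]\le\mu_n\,\mathbb E\,\Phi(W_{n+1},G_{n+1}^\top u).$$
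*In particular, $\mathbb E[s(1+a)]\le\mu_n$ when $s$ and $a$ are evaluated at $W_n$.*

**Proof** It suffices to treat bounded continuous $\Phi\ge0$, since such functions determine the order between finite Borel measures. Let $r$ be the optimal residual for $G_{n+1}$, let $\theta$ be the last coordinate of $\bar r$, and let $\tilde g$ be the last row of $G_{n+1}$. We evaluate
$$J_\epsilon=\frac1{2\epsilon}\,\mathbb E\big[\Phi(W_{n+1},\tilde g)\,\mathbb 1\{|\theta|<\epsilon\}\big]$$
in two ways as $\epsilon\to0$.

By rotation invariance, $(W_{n+1},\tilde g,\theta)$ has the law of $(W_{n+1},G_{n+1}^\top\xi,\xi^\top\bar r)$, where $\xi$ is independent and uniform on the sphere. Write $\xi=\vartheta\bar r+\sqrt{1-\vartheta^2}\,u$. The variable $\vartheta$ is independent of $(G_{n+1},u)$. Its density is continuous at zero, with value $\mu_n/\sqrt{2\pi}$. Therefore
$$J_\epsilon\to\frac{\mu_n}{\sqrt{2\pi}}\,\mathbb E\,\Phi(W_{n+1},G_{n+1}^\top u).$$

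Next, condition on the first $n$ rows and let $v$ be their solution. Write $\tilde g=g+\omega\bar v$, where $\omega\sim N(0,1)$ is independent of $g$. At $\omega=0$ the enlarged problem has solution $v$, and $\theta=0$.

Put $A_+=(A^{-1}+gg^\top)^{-1}$. Differentiating the optimality condition at $\omega=0$ shows that the solution has derivative $-\|v\|A_+g$. The last residual therefore has derivative $\|v\|(1-g^\top A_+g)=\|v\|/Q$, and so $\partial_\omega\theta=1/(sQ)$.

It follows that $\{\omega:|\theta|<\epsilon\}$ contains an interval around zero of length $2\epsilon sQ(1-o(1))$. Fatou's lemma gives
$$\liminf_{\epsilon\to0}J_\epsilon\ge\frac1{\sqrt{2\pi}}\,\mathbb E\big[sQ\,\Phi(W_n+gg^\top,g)\big].$$
This proves the inequality. For the last claim, take $\Phi=1$ and use $\mathbb E_gQ=1+a$. ■

**Lemma 14** *For a regular penalty, $\mathbb E\big[s^2\|Pz\|^2\big]\le8/7$ at $W=W_n$.*

**Proof** Define the non-negative quadratic form in $g$
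$$H(W,g)=(1+2a)(g^\top z)^2+(1-t)\|PAg\|^2+\frac{(z^\top PAg)^2}{a}.$$

*Step 1: adding a row.* Fix $W$ and let $g\sim N(0,P)$. We claim
$$\|Pz\|^2\le\mathbb E_g\big[Q\,H(W+gg^\top,g)\big].\tag{9}$$
Mark quantities evaluated at $W+gg^\top$ by a subscript $+$, and put $m=g^\top z_+$. The Sherman–Morrison formula gives
$$A_+g=\frac{Ag}Q,\qquad m=\frac{g^\top z}Q,\qquad z_+=z-mAg,$$
$$a=a_++Q\|PA_+g\|^2,\qquad t=t_++Qm^2.$$
On the subspace $v^\perp$, consider the vector field $F(g)=PAg\,(g^\top z)^2/Q$. It satisfies
$$g^\top F=(g^\top z)^2-Qm^2,\qquad \operatorname{div}F=aQm^2+2m\,z^\top PAg-2m^2\|PAg\|^2.$$
Gaussian integration by parts gives $\mathbb E_g\,g^\top F=\mathbb E_g\operatorname{div}F$. Since $\mathbb E_g(g^\top z)^2=\|Pz\|^2$, we obtain
$$\|Pz\|^2=\mathbb E_g\,Q\big[(1+a)m^2+2m\,z_+^\top PA_+g\big].$$
Because $Qm^2=t-t_+\le1-t_+$,
$$(1+a)m^2\le(1+a_+)m^2+(1-t_+)\|PA_+g\|^2.$$
Also $2m\,z_+^\top PA_+g\le a_+m^2+(z_+^\top PA_+g)^2/a_+$. Adding these two bounds proves Eq. (9).

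*Step 2: averaging over rows.* Now evaluate all quantities at $W=W_{n+1}$, and take $u$ as in Lemma 13. Given $G_{n+1}$, the vector $G_{n+1}^\top u$ has second moment matrix
$$(W-qq^\top)/n\preceq(A^{-1}-qq^\top)/n.$$
Therefore
$$n\,\mathbb E_uH(W,G_{n+1}^\top u)\le(1+2a)t(1-t)+(1-t)(a-\|Pz\|^2)+\frac{z^\top PAPz-\|Pz\|^4}a.$$
Put $b=\|Pz\|^2/a$ and use $z^\top PAPz\le a\|Pz\|^2$. The right side is at most
$$t(1-t)+a\big(1+t-2t^2+tb-b^2\big)\le\frac14+a\Big(1+t-\frac74t^2\Big)\le\frac87(1+a).$$

*Step 3: combining the bounds.* Multiply Eq. (9) by $s^2$ and apply Lemma 13 with $\Phi=sH$, recalling that $s_+=s$. Then apply Step 2, followed by the last claim of Lemma 13 at sample size $n+1$:
$$\mathbb E_{W_n}\big[s^2\|Pz\|^2\big]\le\frac{8\mu_n}{7n}\,\mathbb E_{W_{n+1}}[s(1+a)]\le\frac{8\mu_n\mu_{n+1}}{7n}=\frac87.\qquad■$$

**Proof of Theorem 8** Let $\gamma_k(\tau)$ be the normalized solution for $\Psi_k$ at $\lambda=e^\tau$. Eq. (8) and Lemma 14, applied to $e^\tau\Psi_k$, give $\mathbb E\|\gamma_k'(\tau)\|^2\le8/7$ for all $k$ and $\tau$. By Fubini's theorem and Fatou's lemma,
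$$\mathbb E\liminf_k\int_{\mathcal I}\|\gamma_k'\|^2\le\frac87T.$$
Almost surely the lower limit is finite and, by Lemma 12, $\gamma_k\to\gamma$ pointwise. A subsequence attaining the lower limit is bounded in the Sobolev space $H^1(\mathcal I)$. It therefore converges to $\gamma$ weakly in $H^1(\mathcal I)$ and uniformly. Thus $\gamma$ is absolutely continuous on $\mathcal I$, and weak lower semicontinuity of the integral gives the bound. ■

For Proposition 9 we use the following case of the Gaussian min-max theorem (Gordon, 1988; Thrampoulidis et al., 2018). Let $\mathcal D\subset\mathbb R^{d+1}$ be compact and let $\varrho$ be continuous on $\mathcal D$. For independent standard Gaussian vectors $g\in\mathbb R^{d+1}$ and $h\in\mathbb R^n$, put
$$M_{\mathcal D}=\min_{v\in\mathcal D}\big\{\|G_nv\|-\varrho(v)\big\},\qquad M'_{\mathcal D}=\min_{v\in\mathcal D}\big\{(\|h\|\|v\|-g^\top v)_+-\varrho(v)\big\}.$$
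Then $\mathbb P(M_{\mathcal D}\le0)\le2\,\mathbb P(M'_{\mathcal D}\le0)$. If $\mathcal D$ is convex and $\varrho$ is concave, then also $\mathbb P(M_{\mathcal D}\ge0)\le2\,\mathbb P(M'_{\mathcal D}\ge0)$.

**Proof of Proposition 9** View $\psi$ as a function of $\bar v$ and extend it to a 1-Lipschitz function on the sphere. By Lemma 12, bounded convergence and Fatou's lemma, it suffices to treat a regular $\Psi$ with $\lambda=1$. Let $v^*$ and $F^*$ be the solution and value of Eq. (7).

Let $\mathcal S_1,\mathcal S_2$ be closed subsets of the sphere at angular distance at least $\delta$. Suppose each contains $\bar v^*$ with probability at least $2\eta>0$. We will bound $\eta$.

Choose a quantile $\ell$ with $\mathbb P(F^*\le\ell)\ge1-\eta$ and $\mathbb P(F^*\ge\ell)\ge\eta$. Almost surely $\min\Psi<F^*<\Psi(0)$, so $\min\Psi<\ell<\Psi(0)$. Hence $\mathcal K=\{\Psi\le\ell\}$ is compact and convex, and it excludes the origin. The function $\varrho=\sqrt{2(\ell-\Psi)}$ is continuous and concave on $\mathcal K$, and positive on a dense subset. Define
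$$\mathcal D_j=\{v\in\mathcal K:\bar v\in\mathcal S_j\},\qquad Y_j=\max_{v\in\mathcal D_j}\frac{g^\top v+\varrho(v)}{\|v\|}.$$

With probability at least $\eta$, both $\bar v^*\in\mathcal S_j$ and $F^*\le\ell$ hold, which implies $M_{\mathcal D_j}\le0$. Since $M'_{\mathcal D_j}\le0$ implies $Y_j\ge\|h\|$,
$$\mathbb P(Y_j-\|h\|\ge0)\ge\eta/2.\tag{10}$$

Similarly, $F^*\ge\ell$ implies $M_{\mathcal K}\ge0$, so $M'_{\mathcal K}\ge0$ with probability at least $\eta/2$. On that event, $g^\top v+\varrho(v)\le\|h\|\|v\|$ wherever $\varrho>0$, and hence on all of $\mathcal K$. Let $v_j$ attain $Y_j$, and apply this inequality to the convex combination of $v_1,v_2$ with weights proportional to $1/\|v_j\|$. Concavity of $\varrho$ gives $Y_1+Y_2\le\|h\|\|\bar v_1+\bar v_2\|$. Thus
$$\mathbb P\big(\tfrac12(Y_1+Y_2)-\cos(\delta/2)\|h\|\le0\big)\ge\eta/2.\tag{11}$$

The random variables in Eqs. (10) and (11) are $\sqrt2$-Lipschitz functions of $(g,h)$. With $B=2\sqrt{\log(2/\eta)}$, Gaussian concentration yields
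$$\mu_n-B\le\tfrac12\,\mathbb E(Y_1+Y_2)\le\cos(\delta/2)\,\mu_n+B.$$
Since $1-\cos(\delta/2)\ge\delta^2/\pi^2$ on $[0,\pi]$, we conclude that $\eta\le2\exp(-n\delta^4/(32\pi^4))$.

Let $\psi_0$ be a median of $\psi(\bar v^*)$. Apply the bound to $\{\psi\le\psi_0\}$ and $\{\psi\ge\psi_0+\delta\}$, and then to the corresponding sets for $-\psi$. This proves concentration around the median. Integrating the tail shows that the mean is within $Cn^{-1/4}$ of the median, so replacing one by the other changes only the constants. ■

**Proof of Theorem 10** Each $\tau\in\mathcal I$ is within $T/(2K)$ of a grid point $\tau_{k(\tau)}$. Since $\phi$ is 1-Lipschitz, the Cauchy–Schwarz inequality and Theorem 8 give
$$\mathbb E\sup_{\tau\in\mathcal I}|\phi_\tau-\phi_{\tau_{k(\tau)}}|\le\Big(\frac T{2K}\,\mathbb E\int_{\mathcal I}\|\gamma'\|^2\Big)^{1/2}\le\frac T{\sqrt K}.\tag{12}$$
This proves the bound $T/\sqrt K$.

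Now take an auxiliary grid with $K'=\lceil n(T+2)^2\rceil$ points. Proposition 9 and a union bound show that the expected maximum of $|\phi_\tau-\mathbb E\phi_\tau|$ over this grid is at most $C(\log K'/n)^{1/4}$. By Eq. (12), passing from this grid to $\mathcal I$ costs at most $2T/\sqrt{K'}\le2/\sqrt n$. This proves the uniform bound $\epsilon_n$.

Finally, $\tau\mapsto\mathbb E\phi_\tau$ is $\frac12$-Lipschitz by Theorem 7. Therefore
$$\mathbb E\sup_\tau\phi_\tau\le\sup_\tau\mathbb E\phi_\tau+\epsilon_n\le\mathbb E\max_k\phi_{\tau_k}+\frac T{4K}+\epsilon_n.\qquad■$$

### B.2. Beyond Gaussian Data: Proofs

**Proof of Theorem 11** Let $r,r'\in\mathbb R^N$ be the residuals at $\lambda,\lambda'$ for the data $Z$, and let $\nu(Z)=\#\{i:r_ir_i'<0\}$. Eq. (6) and exchangeability give $\mathbb E\,\alpha=\pi\,\mathbb E\,\nu/N$.

Write $f_N$ for the joint density of $Z$ and $\Omega(Z)=SZ^\top-ZS^\top$. Fix $Z$ for which Lemma 2 holds, and put $h(U)=f_N(UZ)$ for $U\in SO(N)$. We claim that, with respect to Haar measure,
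$$\int\nu(UZ)\,h(U)\,dU\le\frac{\beta(\lambda,\lambda')}2\int\big(N+\|\Omega(UZ)\|_{\rm op}\big)\,h(U)\,dU.\tag{13}$$
Lebesgue measure is invariant under $Z\mapsto UZ$. Integrating Eq. (13) over $Z$ therefore proves the main bound.

The residuals for $UZ$ are $Ur$ and $Ur'$. Let $p(\tau)$, $0\le\tau\le\angle(r,r')$, be the unit-speed arc of a great circle from $\bar r$ to $\bar r'$. Put $\xi=Up(\tau)$ and $\zeta=Up'(\tau)$, which are orthonormal.

For $0<\epsilon<1$, let $\chi$ be a smooth non-decreasing function equal to the sign function outside $[-\epsilon,\epsilon]$. Each coordinate that changes sign along the arc makes $\chi(\xi_i)$ vary by at least $2$ once $\epsilon$ is small. Hence
$$\nu(UZ)\le\liminf_{\epsilon\to0}\frac12\int_0^{\angle(r,r')}\sum_i\chi'(\xi_i)|\zeta_i|\,d\tau.\tag{14}$$

For $i\ne j$, let $D_{ij}$ denote differentiation along $\omega\mapsto\exp\big(\omega(e_ie_j^\top-e_je_i^\top)\big)U$ at $\omega=0$, where the $e_i$ are the coordinate vectors. Then
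$$D_{ij}\xi_i=\xi_j,\qquad D_{ij}\xi_j=-\xi_i,\qquad D_{ij}\zeta_i=\zeta_j,\qquad D_{ij}h=h\,\Omega_{ij}(UZ).$$
By invariance of Haar measure, $D_{ij}F$ integrates to zero for every Lipschitz $F$. Take $F=h\,\chi(\xi_i)|\zeta_i|\xi_j$ and sum over all $i\ne j$. Using $\sum_{j\ne i}\xi_j^2=1-\xi_i^2$, $\sum_{j\ne i}\xi_j\zeta_j=-\xi_i\zeta_i$ and $\Omega_{ii}=0$, we get
$$\int h\sum_i\chi'(\xi_i)(1-\xi_i^2)|\zeta_i|\,dU=\int h\Big[N\sum_i\chi(\xi_i)\xi_i|\zeta_i|-\sum_{i,j}\Omega_{ij}\,\chi(\xi_i)|\zeta_i|\,\xi_j\Big]dU.$$
The vector $(\chi(\xi_i)|\zeta_i|)_i$ has norm at most one, so the bracket is at most $N+\|\Omega\|_{\rm op}$. Also $1-\xi_i^2\ge1-\epsilon^2$ wherever $\chi'(\xi_i)\ne0$. Eq. (14), Fatou's lemma and Lemma 3 now give Eq. (13).

*Data with added noise.* If $Z=Z^0+\kappa\Xi$, differentiating the Gaussian convolution gives $S=-\mathbb E[\Xi\mid Z]/\kappa$. The terms $\Xi\Xi^\top$ cancel in $\Omega$, so
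$$\Omega=-\frac1\kappa\,\mathbb E\big[\Xi(Z^0)^\top-Z^0\Xi^\top\ \big|\ Z\big].$$
The row space of $Z^0$ has dimension at most $N$, and the restriction of $\Xi$ to it has expected operator norm at most $2\sqrt N$. Jensen's inequality gives $\Delta\le4\,\mathbb E\|Z^0\|_{\rm op}/(\kappa\sqrt N)$. Bounding the operator norm by the Frobenius norm gives the second estimate.

*The order in $\Delta$.* Take $d=1$ and $0<\kappa<1$, and let the rows of $Z^0$ be $(1,\pm1)$ with equal probability. Then $\Delta\le4\sqrt2/\kappa$. For $R(w)=\frac n2(w-2)^2$, we have $w(\lambda)\to2\lambda/(1+\kappa^2+\lambda)$ as $n\to\infty$.

Choose $\lambda=1+\kappa^2$ and $\lambda'=\lambda(1+\kappa)/(1-\kappa)$. Then $\beta(\lambda,\lambda')=\arcsin\kappa$, and the two solutions tend to $1$ and $1+\kappa$. At a test point $(1+\kappa\omega_1,1+\kappa\omega_2)$, with $\omega_1,\omega_2$ standard Gaussian, their residuals are
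$$\kappa(\omega_2-\omega_1)\qquad\text{and}\qquad\kappa(\omega_2-\omega_1-1-\kappa\omega_1).$$
These have opposite signs with probability bounded away from zero as $\kappa\to0$. So for small $\kappa$ and large $n$, the ratio $\mathbb E\,\alpha/\beta$ is at least $c/\kappa$. This ratio is unbounded and at least a constant multiple of $\Delta$. ■
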